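# EXACT CONVEX POLYNOMIAL PROGRAMMING IN TIME POLYNOMIAL IN THE LENGTHS OF THE INPUT AND OF A SHORTEST OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a program whose objective and constraints are polynomials convex on all of $R^n$, with integer coefficients and unary exponents. If it has an optimal solution, we compute one exactly, as a vector over a number field, in time polynomial in the input length and in the length of the shortest such solution. No constraint qualification, uniqueness or boundedness is required. It follows that convex quadratic programming remains exactly solvable in polynomial time when any number of convex quadratic constraints are added, provided that their Hessians span a space of fixed dimension.

## KEYWORDS

Convex quadratic programming, convex polynomial programming, quadratic constraints, ellipsoid algorithm, algebraic numbers, facial reduction.

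## 1. Introduction

Chung and Murty [8], and independently Kozlov, Tarasov and Khachiyan [16], proved that a convex quadratic program with integer data can be solved exactly in polynomial time. The same then holds for a linear complementarity problem (LCP) with a positive semi-definite (PSD) matrix. These proofs end by rounding to a short rational solution. Once the constraints are curved, there may be no rational solution. For example, the only solution of

$$x^2\le y,\qquad y^2\le 2x,\qquad (x-y)^2+4\le 2x+y$$

is $(\alpha,\alpha^2)$, where $\alpha=2^{1/3}$. To see this, add the inequalities with weights $2\alpha-1$, $\alpha^2-1$ and $1$.

We extend exact solvability to the program

$$\text{Minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

Each $f_i$ is an integer polynomial that is convex on $R^n$. Convexity is assumed, not tested. The polynomials are given as lists of monomials with exponents in unary. Let $L$ be the length of the input, and let $d\ge1$ bound the degrees, with $n,m,d\le L$. Time is counted in bit operations.

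A *representation* of $x\in R^n$ consists of an irreducible integer polynomial $\chi$, a rational interval containing exactly one root $\alpha$ of $\chi$, and rational polynomials $\pi_j$ with $x_j=\pi_j(\alpha)$. All coefficients of these polynomials are listed, and the *length* is the total number of bits. If (1) has an optimal solution, it has an algebraic one, since the optimal set is semialgebraic over the rationals. Let $\sigma$ be the least length of a representation of an optimal solution. Our results are the following.

**(A)** If (1) has an optimal solution, a representation of one can be computed in time $(L+\sigma)^{O(1)}$, without knowledge of $\sigma$.

**(B)** In each of two cases, one can determine whether (1) is infeasible or unbounded, and otherwise compute an exact optimal solution, within the time stated.

- *Case (i).* All $f_i$ have degree at most 2, and the Hessians of $f_1,\dots,f_m$ span a space of dimension $h$. The time is $(n+1)^{O(h+1)}L^{O(1)}$.
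- *Case (ii).* The variables split as $x=(y,z)$ with $y\in R^r$, where $f_i=\varphi_i(y)+a_i^Tz$ for $i\ge1$, and $f_0=\varphi_0(y)+q(y,z)$ with $q$ of degree at most 2. The time is $(d+1)^{O(r+1)}L^{O(1)}$.

Printing a representation takes at least $\sigma$ steps, so (A) is within a polynomial of the time needed to read the data and write the answer. The theorem of [8, 16] is the case $h=0$. Case (i) is polynomial for any fixed number of quadratic constraints, or any number of balls, together with any number of linear inequalities. Case (ii) is polynomial for fixed $r$, and also for fixed $d$ and $r=O(\log L)$. In general $\sigma$ can be exponential in $L$, so (A) does not place (1) in P. We do not improve the running time for ordinary quadratic programs.

The theorem of [8, 16] has been extended to LCPs with sufficient matrices of polynomially bounded handicap [11, 19] and to a fixed number of integer variables [10]. For separable objectives, the operation count can be made to depend on the constraint matrix alone [9]. All these problems have rational solutions.

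Beyond them, the closest result is that of Slot, Steurer and Wiedmer [21]. They minimize a convex polynomial over a polyhedron to within $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$. Their bound does not involve $\sigma$, but their answer is approximate and their constraints are linear. The exact methods of real algebraic geometry need no convexity. They are polynomial when the number of variables is fixed [3], or, for quadratic systems, when the number of constraints is fixed [2, 12], with every linear inequality counting toward that number. Jain [14] finds a point in a convex set, given by a strong separation oracle, when the set contains a short *rational* point. We know of no earlier proof of (A) or (B).

Several ingredients are borrowed. The ellipsoid method was applied to problems with algebraic solutions by Chandrasekaran and Tamir [7] and by Beling [4]. Algebraic numbers are recognized by the method of Kannan, Lenstra and Lovász [15]. Theorems 4 and 5 are quantitative forms of the reductions of Abrams and Kerzner [1] and of Borwein and Wolkowicz [6]. Theorem 3 is related to the growth estimates in [18, 21]. Bounding algebraic degree through a few Lagrange multipliers goes back to [2, 12, 20].

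The obstacle to (A) is that one cannot approximate first and round afterwards. A standard example (compare [22]) is the system $x_1^2\le0$, $x_{j+1}^2\le x_j$. Its only solution is $0$, but a tolerance $\varepsilon$ admits $x_n=\varepsilon^{1/2^n}$. We therefore alternate approximation with rounding. At each stage, either the remaining inequalities can be satisfied with a usable margin, or some integer linear forms in the unknown solution can be recognized exactly. These exact values replace a constraint, and the next stage starts with no loss of precision.

Section 2 proves (A), and Section 3 deduces (B). Section 4 examines the limits of both results.

We write $\|x\|$ for the maximum norm and $|x|_2$ for the Euclidean norm. The Moore–Penrose inverse of $A$ is $A^+$. The *height* of an algebraic number is the largest absolute coefficient of its minimal polynomial over the integers. All implied constants are absolute.

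## 2. CONVEX POLYNOMIAL PROGRAMS

We use three known results.

**(K1)** Let $K\subset[-R,R]^n$ be given by convex rational polynomial inequalities. Suppose $K$ contains a ball of radius $\rho$, whose center need not be known. Let $\phi$ be a maximum of finitely many convex rational polynomials. Then a rational $x\in K$ with $\phi(x)\le\min_K\phi+\varepsilon$ can be found in time polynomial in the lengths of the polynomials and of $R,\rho,\varepsilon$.

This is the central-cut ellipsoid method [13, Theorem 3.2.1], with bisection on the value of $\phi$. Gradients of violated inequalities supply the cuts. Shrinking the ball toward a minimizer gives the required lower bound on volume.

**(K2)** Let a real algebraic number have degree at most $D$ and height at most $2^H$. From an approximation to $(D+H)^{O(1)}$ bits, its minimal polynomial can be found in time $(D+H)^{O(1)}$ [15]. An isolating interval and any further digits can then be computed in polynomial time. We call this *recognizing* the number.

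**(K3)** A rational polynomial can be factored over $Q(\theta)$ in time polynomial in its length and that of the minimal polynomial of $\theta$ [17].

### SOME PRELIMINARY RESULTS

**THEOREM 1:** Let $x$ have a representation of length at most $s$. Let $\phi$ be an integer polynomial of degree at most $b$ whose absolute coefficients sum to at most $2^b$. Then $\phi(x)$ has degree at most $s$. Its height, its absolute value and, if it is nonzero, the reciprocal of its absolute value are at most $2^{(b+s)^{O(1)}}$.

**PROOF:** Write $\phi(\pi_1(t),\dots,\pi_n(t))=\psi(t)/q$, with $\psi$ an integer polynomial and $q$ a positive integer, both of polynomial length. The resultant of $\chi(t)$ and $qy-\psi(t)$ with respect to $t$ is a nonzero integer polynomial in $y$. It has degree $\deg\chi\le s$ and polynomial length, and it vanishes at $\phi(x)$. Apply Mignotte's bound for factors and Cauchy's bound for roots [3]. Q.E.D.

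**THEOREM 2:** Suppose $[Q(x):Q]\le D$, where $x\in R^n$. Suppose that the coordinates $x_j$ and the numbers $\theta_t=\sum_j t^{j-1}x_j$, for $t=1,\dots,nD^2$, have height at most $2^H$. Then a representation of $x$ can be computed in time $(n+D+H)^{O(1)}$ from an approximation of $x$ to that many bits. In particular, $x$ has a representation of that length.

**PROOF:** Two distinct embeddings of $Q(x)$ in the complex numbers agree on $\theta_t$ for at most $n-1$ values of $t$. So some $\theta_t$ generates $Q(x)$. Recognize all the $\theta_t$ and take one of largest degree, say $\theta$. Recognize each $x_j$ and factor its minimal polynomial over $Q(\theta)$. One factor is $y-\pi_j(\theta)$ with $\pi_j(\theta)=x_j$. It is identified numerically, because distinct roots of the minimal polynomial are at least $2^{-(D+H)^{O(1)}}$ apart. Q.E.D.

Let $A_i$ be the integer matrix such that $A_iv$ lists the coefficients of the polynomial $v^T\nabla f_i$. It has one row for each monomial occurring in a partial derivative of $f_i$. For an index set $E$, let $A_E$ consist of the rows of all $A_i$ with $i\in E$. Then

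$$A_E(x-y)=0\quad\text{implies}\quad f_i(x)=f_i(y)\ \text{ for all } i\in E. \tag{2}$$

Now let $\bar x$ be any feasible solution of (1) with a representation of length at most $s$, and put $N=L+s$. Call a quantity *moderate* if its absolute value is at most $2^{N^{O(1)}}$. By Theorem 1 there is a moderate integer $R$, depending only on $s$, with $\|\bar x\|\le R-1$. Put $B=[-R,R]^n$.

**THEOREM 3:** There is a moderate $C$ with the following property. If $x,y\in B$ and $|f_i(y+t(x-y))-f_i(y)|\le\delta$ for $0\le t\le1$, then $\|A_i(x-y)\|\le C\delta^{1/d}$.

**PROOF:** The claim is trivial for $\delta>1$, and the case $\delta=0$ follows by taking a limit. So let $0<\delta\le1$. Put $v=x-y$, $\tau=\delta^{-1/d}\ge1$ and $p(t)=f_i(y+tv)-f_i(y)$. Lagrange interpolation at $0,1/d,\dots,1$ gives

$$|p(\pm\tau)|\le\delta(d+1)(2d\tau)^d=(d+1)(2d)^d.$$

Hence $f_i(y\pm\tau v)$ is moderate. For $u\in\{0,\dots,d\}^n$, convexity gives

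$$\pm\tau\nabla f_i(u)^Tv\le f_i(y\pm\tau v)-f_i(u)-\nabla f_i(u)^T(y-u).$$

The right side is moderate, so $|\nabla f_i(u)^Tv|$ is at most a moderate multiple of $\delta^{1/d}$.

A polynomial of degree at most $d$ that vanishes on $\{0,\dots,d\}^n$ is zero. Thus the vectors $\nabla f_i(u)$ and the rows of $A_i$ have the same orthogonal complement, and hence the same span. All of them have moderate integer entries. By Cramer's rule, each row of $A_i$ is a combination of at most $n$ of the $\nabla f_i(u)$ with moderate coefficients. Q.E.D.

Put $g_0=f_0-f_0(\bar x)$ and $g_i=f_i$ for $i\ge1$. Let $I$ be either $\{1,\dots,m\}$ or $\{0,\dots,m\}$. For $E\subset I$ and $\varepsilon\ge0$, define

$$T(E,\varepsilon)=\{x\in B:\ \|A_E(x-\bar x)\|\le\varepsilon,\ \ g_i(x)\le\varepsilon\text{ for } i\in I\setminus E\}.$$

Let $J=\{i\in I\setminus E: g_i(\bar x)=0\}$. For $S\subset J$, consider the linear system

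$$A_Ev=0,\qquad \nabla f_i(\bar x)^Tv\le-1\quad\text{for } i\in S. \tag{3}$$

**THEOREM 4:** There is a moderate $C$ for which the following hold.

(a) Whenever (3) is solvable, it has a solution with $\|v\|\le C$.

(b) If (3) is solvable for $S=J$, there is a point $x^0\in B$ with $A_E(x^0-\bar x)=0$ and $g_i(x^0)\le-1/C$ for all $i\in I\setminus E$.

(c) Otherwise, let $S\subset J$ be a minimal set for which (3) is unsolvable. Then $S$ is nonempty, and $\|A_i(x-\bar x)\|\le C\varepsilon^{1/d}$ for all $i\in S$, $\varepsilon\ge0$ and $x\in T(E,\varepsilon)$.

**PROOF:** A solvable system of linear equations and inequalities has a solution whose nonzero coordinates are, up to sign, quotients of subdeterminants of its augmented matrix. For (3), each subdeterminant is the value at $\bar x$ of an integer polynomial to which Theorem 1 applies with $b=L^{O(1)}$. So these coordinates and their reciprocals are moderate. This proves (a).

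For (b), take $v$ from (a). By Theorem 1 and Taylor's formula there are moderate $C_1\ge1$ and $C_2\ge\max(1,\|v\|)$ such that, for $0\le t\le1$,

$$g_i(\bar x+tv)\le\begin{cases}-t+C_2t^2,& i\in J,\\ -1/C_1+C_2t,& i\in I\setminus(E\cup J).\end{cases}$$

Take $t=1/(2C_1C_2)$ and $x^0=\bar x+tv$. Then $x^0\in B$, and both bounds are at most $-t/2$.

For (c), note that $S$ is nonempty because $v=0$ solves (3) for the empty set. By Farkas' lemma, the system

$$\sum_{i\in S}\lambda_i\nabla f_i(\bar x)+A_E^T\mu=0,\qquad \sum_{i\in S}\lambda_i=1,\qquad\lambda\ge0$$

is solvable. By the minimality of $S$, every solution has all $\lambda_i>0$. The argument for (a) gives a solution in which $\|\mu\|_1$ and all $1/\lambda_i$ are moderate.

Let $x\in T(E,\varepsilon)$ and $c_i=\nabla f_i(\bar x)^T(x-\bar x)$. Convexity gives $c_i\le g_i(x)\le\varepsilon$ for $i\in S$. Also

$$\sum_{i\in S}\lambda_ic_i=-\mu^TA_E(x-\bar x)\ge-\|\mu\|_1\varepsilon.$$

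Therefore $c_i\ge-(1+\|\mu\|_1)\varepsilon/\lambda_i$. For $0\le t\le1$, convexity gives

$$tc_i\le g_i(\bar x+t(x-\bar x))\le tg_i(x)\le\varepsilon.$$

So Theorem 3 applies with $\delta$ a moderate multiple of $\varepsilon$. Q.E.D.

Fix $\Lambda=2^{N^c}\ge8$, with the absolute constant $c$ so large that:

- $\Lambda$ is at least $2R+2$ and at least the constant of Theorem 4;
- in the maximum norm, $\Lambda$ bounds the operator norms of all $A_E$ and $A_E^+$, and the Lipschitz constants of all $f_i$ on $[-R-1,R+1]^n$;
- an approximation within $1/\Lambda$ suffices to recognize $f_0(\bar x)$ or any entry of any $A_i\bar x$.

The last requirement can be met by Theorem 1 and (K2). The number $\Lambda$ depends only on $N$.

**THEOREM 5:** Given a representation of length $s$ of a point $\bar x$, one can decide in time $(L+s)^{O(1)}$ whether $\bar x$ is optimal for (1).

**PROOF:** By Theorem 1, the signs of the $f_i(\bar x)$ can be found from approximations. Suppose $\bar x$ is feasible. Take $I=\{0,\dots,m\}$ and start with $E$ empty. While (3) is unsolvable for $S=J$, find a minimal unsolvable $S$ by deleting indices one at a time, and add it to $E$.

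For nonempty $S$, solvability of (3) is decided from the number

$$\min\Big\{\max_{i\in S}\nabla f_i(\bar x)^Tv:\ A_Ev=0,\ \|v\|\le1\Big\}.$$

This is $0$ if (3) is unsolvable, and at most $-1/\Lambda$ otherwise, by Theorem 4(a). Rounding the entries of the gradients to within $1/(3n\Lambda)$ changes it by at most $1/(3\Lambda)$. So one rational linear program decides the question, and the whole loop takes polynomial time.

Let $X=\{x:g_i(x)\le0\text{ for all } i\in I\}$. We claim that $A_E(x-\bar x)=0$ on $X$ throughout the loop. Suppose this holds for the current $E$, and let $x\in X$. The points near $\bar x$ on the segment from $\bar x$ to $x$ lie in $T(E,0)$. Theorem 4(c) then gives $A_i(x-\bar x)=0$ for $i\in S$, which proves the claim.

If $0\in E$ at the end, then $f_0$ is constant on $X$ by (2), and $\bar x$ is optimal. If $0\notin E$, Theorem 4(b) and (2) give a feasible point with a smaller objective value. Q.E.D.

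### THE ALGORITHM

We describe one run, for a trial value $s$. Take $B$ and $\Lambda$ as above, and fix

$$\varepsilon=\Lambda^{-7d}.$$

The run maintains an index set $E$ and a vector $\beta$ of recognized algebraic numbers, one for each row of $A_E$. It starts in Phase I, with $I=\{1,\dots,m\}$ and $E$ empty. In Phase II it also holds a recognized number $\gamma$.

**GENERAL STEP**

Approximate the entries of $\beta$ within $\varepsilon$ by multiples of $\varepsilon$, obtaining $\tilde\beta$. Put $\tilde g_i=f_i$ for $i\ge1$. In Phase II, approximate $\gamma$ by $\tilde\gamma$ in the same way, and put $\tilde g_0=f_0-\tilde\gamma$. Let

$$K=\{x\in B:\ \|A_Ex-\tilde\beta\|\le2\varepsilon,\ \ \tilde g_i(x)\le2\varepsilon\text{ for } i\in I\setminus E\}.$$

For each $i\in I\setminus E$ and each row $a$ of $A_i$, use (K1) to find $x^+,x^-\in K$ that maximize and minimize $ax$ within $\varepsilon$. Call $i$ *flat* if $a(x^+-x^-)\le1/(2\Lambda)$ for every row $a$ of $A_i$.

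*Case 1: Some index $i$ is flat.* For each row $a$ of $A_i$, recognize a number from the approximation $ax^+$, and append it to $\beta$. Add $i$ to $E$ and repeat the general step.

*Case 2: No index is flat, and the run is in Phase I.* Minimize $f_0$ over $K$ within $\varepsilon$, and recognize $\gamma$ from the value found. Add $0$ to $I$, enter Phase II, and repeat the general step.

*Case 3: No index is flat, and the run is in Phase II.* Go to the final step.

**FINAL STEP**

Find a rational $x\in K$ that minimizes $\max_{i\in I\setminus E}\tilde g_i$ within $\varepsilon$. If $E=I$, use (K1) with $\phi=0$. Put

$$\hat x=x-A_E^+(A_Ex-\beta),$$

and compute a representation of $\hat x$ by Theorem 2.

### PROOF OF THE ALGORITHM

Suppose $s\ge\sigma$, and fix an optimal $\bar x$ with a representation of length at most $s$. We prove by induction that

$$\beta=A_E\bar x,\quad\text{and in Phase II}\quad\gamma=f_0(\bar x). \tag{4}$$

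This holds vacuously at the start. When it holds, we have

$$T(E,\varepsilon)\subset K\subset T(E,3\varepsilon). \tag{5}$$

In particular, $K$ contains the ball of radius $\varepsilon/\Lambda$ about $\bar x$, so (K1) applies.

In Case 1, each form $ax$ varies over $K$ by at most $1/(2\Lambda)+2\varepsilon\le1/\Lambda$. Since $\bar x\in K$, the number recognized is $a\bar x$. Thus (4) is preserved.

Suppose next that no index is flat. If Theorem 4(c) applied, then by (5) each row of $A_i$, for $i\in S$, would vary over $K$ by at most

$$2\Lambda(3\varepsilon)^{1/d}\le6\Lambda^{-6}\le1/(2\Lambda).$$

Such an index $i$ would be flat. Hence in Cases 2 and 3 we have the point $x^0$ of Theorem 4(b). It lies in $K$ and satisfies $g_i(x^0)\le-1/\Lambda$ for $i\in I\setminus E$.

For $x\in K$, put $x'=x-A_E^+A_E(x-\bar x)$. Then

$$A_E(x'-\bar x)=0,\qquad\|x'-x\|\le3\Lambda\varepsilon\le1,\qquad g_i(x')\le g_i(x)+3\Lambda^2\varepsilon. \tag{6}$$

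In Case 2, take any $x\in K$. By (5) and (6), $g_i(x')\le4\Lambda^2\varepsilon$ for $i\in I\setminus E$. Let $t=4\Lambda^3\varepsilon\le1$ and $x''=(1-t)x'+tx^0$. This point satisfies the constraints outside $E$ by convexity, and those in $E$ by (2). So $f_0(x'')\ge f_0(\bar x)$. Since $\|x''-x\|\le3\Lambda\varepsilon+t\Lambda\le5\Lambda^4\varepsilon$, we obtain

$$f_0(\bar x)-5\Lambda^5\varepsilon\le\min_Kf_0\le f_0(\bar x).$$

The computed value is therefore within $1/\Lambda$ of $f_0(\bar x)$. So $\gamma=f_0(\bar x)$, and (4) is again preserved.

In the final step, $\hat x=x'$. Comparison with $x^0$ gives $g_i(x)\le-1/\Lambda+3\varepsilon$ for $i\in I\setminus E$. By (6), $g_i(\hat x)<0$ for these indices. For $i\in E$, (2) gives $g_i(\hat x)=g_i(\bar x)\le0$. Since $0\in I$, the point $\hat x$ is optimal.

Moreover, $\hat x$ is an affine function of $\bar x$ with rational coefficients of length $N^{O(1)}$, and it can be approximated to any precision from $\beta$. After clearing denominators, Theorem 1 shows that Theorem 2 applies to $\hat x$ with $D=s$ and $H=N^{O(1)}$.

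There are at most $m+3$ general steps, each with polynomially many uses of (K1) and (K2). All use the same $\varepsilon$, and by (4) the bounds on the stored numbers do not grow from step to step. The run therefore takes time at most $N^{c'}$, for an absolute constant $c'$.

**THEOREM 6:** If the convex polynomial program (1) has an optimal solution, a representation of one can be computed in time $(L+\sigma)^{O(1)}$, without knowledge of $\sigma$.

**PROOF:** Make runs with $s=1,2,4,\dots$. Abandon a run if one of its operations fails or if it exceeds $(L+s)^{c'}$ steps. Test each representation produced by Theorem 5, and stop when one is optimal. The answer is always correct, and the process stops at the latest at the first $s\ge\sigma$. Q.E.D.

## 3. PROGRAMS WITH FEW INDEPENDENT HESSIANS OR FEW NONLINEAR VARIABLES

To prove (B) we bound $\sigma$. Two more known results are needed.

**(K4)** Consider a first-order formula over the reals with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_\omega$. Let its polynomials have degree at most $D\ge2$ and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(k_1\cdots k_\omega)}$ and coefficients of $\tau D^{O(k_1\cdots k_\omega)}$ bits [3, Theorem 14.16]. The number of polynomials does not enter these two bounds.

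**(K5)** If (1) is feasible and its objective is bounded below on the feasible set, then it has an optimal solution [5].

### SOME PRELIMINARY RESULTS

In Theorems 7 to 9, we assume that (1) has an optimal solution. We let $x^*$ be the unique optimal solution of least Euclidean norm.

**THEOREM 7:** Suppose $x^*$ lies in the closure of

$$\Gamma=\{(p_1(u),\dots,p_n(u))/p_0(u):\ u\in R^k,\ p_0(u)\ne0\}.$$

Here the $p_j$ are integer polynomials of degree at most $e\ge1$ with coefficients of $L^{O(1)}$ bits, and $k,e\le L+1$. Then $\sigma\le(2de)^{O(k+1)}L^{O(1)}$.

**PROOF:** For an integer vector $c$, define

$$\Psi(x)=\big(\max\{0,f_1(x),\dots,f_m(x)\},\ f_0(x),\ |x|_2^2,\ c^Tx\big),\qquad Y=\Psi(\Gamma).$$

The lexicographically least point of $\Psi(R^n)$ is $\Psi(x^*)$. The set $\Psi(R^n)$ is closed, because the third coordinate bounds $x$. The closure of $Y$ lies in this set and contains $\Psi(x^*)$. Hence $c^Tx^*$ is the last coordinate of the lexicographically least point of the closure of $Y$.

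After denominators are cleared with even powers of $p_0$, the set $Y\subset R^4$ is described by a formula with $k$ existential variables and polynomials of degree $O(de)$. Eliminate these variables by (K4). The description of $c^Tx^*$ just given uses only a bounded number of further variables. Eliminate those by a second use of (K4).

The result is a quantifier-free formula in one variable that holds only at $c^Tx^*$. Its polynomials have degree at most $\Delta=(2de)^{O(k+1)}$. Their coefficients have $\Delta(L+\ell)^{O(1)}$ bits, where $\ell$ is the length of $c$. One of the nonzero polynomials vanishes at $c^Tx^*$, since otherwise the formula would hold on an interval.

Thus every coordinate of $x^*$ is algebraic. Some integer combination of the coordinates generates $Q(x^*)$, and $\Delta$ does not depend on $c$. So $[Q(x^*):Q]\le\Delta$. With $D=\Delta$, the vectors $c$ needed in Theorem 2 have length $L^{O(1)}$. That theorem now gives the bound. Q.E.D.

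Let $J^*=\{j\ge1:f_j(x^*)=0\}$. We will use the following observation:

$$x^*\text{ is the unique lexicographic minimizer of }(f_0,|x|_2^2)\text{ subject to } f_j\le0,\ j\in J^*. \tag{7}$$

Indeed, suppose another point $x$ satisfied these constraints and were at least as good. Points near $x^*$ on the segment to $x$ would be feasible for (1). By convexity of $f_0$ and strict convexity of $|x|_2^2$, they would be lexicographically better than $x^*$.

**THEOREM 8:** In case (i), $\sigma\le(n+1)^{O(h+1)}L^{O(1)}$.

**PROOF:** Choose $J_0\subset J^*$ whose Hessians form a basis for the span of the Hessians indexed by $J^*$. Then $|J_0|\le h$. For each $j\in J^*$, subtracting a rational combination of the $f_i$, $i\in J_0$, from $f_j$ leaves an affine function that vanishes at $x^*$.

Let $W$ be the common zero set of these affine functions. It is a rational affine space containing $x^*$, with a parametrization of length $L^{O(1)}$. The restrictions to $W$ of the $f_j$, $j\in J^*$, span a space of functions of dimension at most $h$.

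For $\rho>0$ and $\delta\ge0$, let $x(\rho,\delta)$ be the unique minimizer of $f_0+\rho|x|_2^2$ on $W$ subject to $f_j\le\delta$ for $j\in J^*$. This objective is strongly convex, so $x(\rho,\delta)\to x(\rho,0)$ as $\delta\to0$. By (7) and comparison with $x^*$,

$$|x(\rho,0)|_2\le|x^*|_2,\qquad f_0(x(\rho,0))\le f_0(x^*)+\rho|x^*|_2^2.$$

By (7) again, $x(\rho,0)\to x^*$ as $\rho\to0$.

For $\delta>0$, the point $x^*$ satisfies the relaxed inequalities strictly, so Lagrange multipliers exist. Hence $x(\rho,\delta)$ minimizes over $W$ a function

$$f_0+\rho|x|_2^2+\sum_{j\in S}\lambda_jf_j,\qquad\lambda\ge0,\quad S\subset J^*. \tag{8}$$

Carathéodory's theorem for cones, applied to the restrictions of the $f_j$ to $W$, lets us take $|S|\le h$. There are finitely many such sets $S$. So for one of them, $x^*$ lies in the closure of the set of minimizers of (8).

In coordinates on $W$, the minimizer of (8) solves a positive definite linear system whose entries are affine in $(\rho,\lambda)$. By Cramer's rule, Theorem 7 applies with $k\le h+1$, $e=n$ and $d=2$. Q.E.D.

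**THEOREM 9:** In case (ii), $\sigma\le(d+1)^{O(r+1)}L^{O(1)}$.

**PROOF:** Write $x^*=(y^*,z^*)$. By (7), $z^*$ is the least-norm minimizer of the convex quadratic $q(y^*,z)$ subject to $a_j^Tz=-\varphi_j(y^*)$ for $j\in J^*$. Let the columns of $U$ be a rational basis, of length $L^{O(1)}$, for the vectors orthogonal to these $a_j$. The minimizers are the solutions of

$$a_j^Tz=-\varphi_j(y^*)\quad(j\in J^*),\qquad U^T\nabla_zq(y^*,z)=0.$$

This is a linear system in $z$. Its matrix is rational and does not involve $y^*$. Its right side is polynomial in $y^*$, of degree at most $d$. Applying the Moore–Penrose inverse gives $z^*=p(y^*)$, where $p$ is a polynomial map of degree at most $d$ with rational coefficients of length $L^{O(1)}$. Apply Theorem 7 to $y\mapsto(y,p(y))$. Q.E.D.

### THE ALGORITHM

Let $P$ be the bound on $\sigma$ given by Theorem 8 or 9.

**STEP 1.** By Theorem 6, solve the program

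$$\text{Minimize } t\quad\text{subject to } t\ge0,\quad f_i(x)\le t,\quad i=1,\dots,m. \tag{9}$$

If its value is positive, report that (1) is infeasible. Otherwise, keep the feasible point found.

**STEP 2.** By Theorem 1, choose a box of radius $2^{(L+P)^{O(1)}}$ that contains this point and every point with a representation of length at most $P$. Add the box constraints to (1), and solve the resulting program by Theorem 6.

**FINAL STEP.** By Theorem 5, test whether the solution from Step 2 is optimal for (1). If it is, output it. If not, report that (1) is unbounded.

### PROOF OF THE ALGORITHM

**THEOREM 10:** In cases (i) and (ii), this algorithm correctly reports that (1) is infeasible or unbounded, or returns an exact optimal solution. Its running time is $(n+1)^{O(h+1)}L^{O(1)}$ in case (i), and $(d+1)^{O(r+1)}L^{O(1)}$ in case (ii).

**PROOF:** Program (9) has an optimal solution by (K5), so its value is zero exactly when (1) is feasible. The program of Step 2 has an optimal solution by compactness.

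If (1) has an optimal solution, then one lies in the box, and the test in the final step succeeds. If (1) is feasible and has no optimal solution, then the test fails, and (1) is unbounded by (K5).

Both auxiliary programs belong to the same case as (1), with the same $h$ or $r$. They have at most $n+1$ variables and length $(L+P)^{O(1)}$. Theorems 5, 6, 8 and 9 give the running times. Q.E.D.

For a PSD matrix $M$, minimizing $z^T(Mz+q)$ subject to $z\ge0$ and $Mz+q\ge0$ is an instance with $h=0$. So Theorem 10 includes the polynomial solvability of the LCPs treated in [8].

## 4. OTHER CONVEX PROGRAMS

The term $\sigma$ cannot be removed from Theorem 6. The well-known program that minimizes $x_n$ subject to $x_1\ge2$ and $x_{j+1}\ge x_j^2$ has value $2^{2^{n-1}}$. By Theorem 1, it has $\sigma=2^{\Omega(n)}$. Here $h=r=n-1$, so an algorithm that prints a representation must also take time exponential in these parameters.

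One may ask whether Theorem 6 needs convex polynomials, or only a convex feasible set. The *square-root sum problem* asks whether $\sum_j\sqrt{a_j}\ge b$, for given positive integers $a_1,\dots,a_n,b$. We know of no polynomial algorithm for it.

**THEOREM 11:** If the conclusion of Theorem 6 holds for second-order cone programs with integer data, then the square-root sum problem is in P.

**PROOF:** Consider the program

$$\text{Maximize } t\quad\text{subject to}\quad 0\le t\le1,\quad\sum_jx_j\ge bt,\quad x_j^2\le(a_jt)\,t\quad(j=1,\dots,n).$$

The last constraints are rotated second-order cone constraints. If $\sum_j\sqrt{a_j}<b$, the only feasible point is $0$, which has a representation of length $O(n)$. Otherwise every optimal solution has $t=1$.

Run the supposed algorithm for the polynomial number of steps allowed when the solution is $0$. It returns $0$ within that time exactly when $\sum_j\sqrt{a_j}<b$. Q.E.D.

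We leave two questions unanswered. The first is whether feasibility in case (i) can be decided in time $F(h)L^{O(1)}$ for some function $F$, when no solution has to be printed. The second is whether Theorem 6 extends to complementarity problems with monotone polynomial maps.
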